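# PHASE RETRIEVAL WITHOUT MASKS AT A FINITE SAMPLING RATE FOR NON-RESONANT CHIRPED GAUSSIAN GENERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks whether samples of one unmasked diffraction pattern can determine every complex signal in a modulation-invariant space. It considers Gaussian generators with a nondegenerate quadratic phase in $d$ variables. Under an explicit non-resonance condition, the Fourier intensities on a randomly jittered grid almost surely determine all signals simultaneously, up to a constant phase, at any rate above $2^{d+1}$ times the rate of innovation. For $d=1$ this is any rate above four, and the condition bounds the chirp. For $d\ge2$ the condition holds for almost every Gaussian generator. Up to its boundary case the condition is also necessary, even if the whole pattern is known. The results concern uniqueness from noiseless data.

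*Index Terms*— Phase retrieval, modulation-invariant spaces, jittered sampling, theta functions

## 1. INTRODUCTION

A signal in a modulation-invariant space is the product of a generator $g$ and a periodic function. In optics it describes a periodic object illuminated by the beam $g$. Pohl, Yapar, Boche and Yang [1] recover such signals from masked Fourier intensities taken at four times the rate of innovation (see also [2]). Their method propagates the phase through nonzero samples, so it covers almost every signal. They remark that it is unclear whether the intensities without masks suffice, and at which rate. This paper studies that question for Gaussian beams with a curved wavefront, and it asks for one sampling set which serves all signals.

The closest result is due to Gröchenig [3], who treats a real Gaussian in one variable. There, a density above two determines real valued Fourier transforms, but complex ones remain ambiguous at every density. Grohs and Liehr [4] obtain uniqueness for complex functions in Gaussian shift-invariant spaces from a two-dimensional lattice of Gabor intensities. For compactly supported $\hat g$, finite rates are known for real nonseparable signals [5]. For a class of complex, compactly supported $\hat g$, Li and Sun [6] recover each fixed nonseparable causal signal from random samples of density three. Compact support always leaves ambiguous signals. In optics, the use of overlapping diffraction orders goes back to [7], and the use of curved wavefronts to [8].

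Our main result (Theorem 3) needs no mask and no assumption on the signal, and it holds in every dimension. Its assumptions concern only the generator and the grid. To our knowledge, no such finite-rate theorem was known for these spaces. In one variable its rate agrees with the count of about $4N$ measurements in $\mathbb C^N$ [9]. That count does not apply directly, since every sample depends on infinitely many coefficients. As a preparation, Theorem 2 determines all Gaussians with nondegenerate chirp for which the whole pattern gives uniqueness.

Several tools are borrowed. The passage to periodic entire functions follows [3], and periods obtained by reflection are used in [10, 11]. We also use the maximal term of Wiman–Valiron theory [12], the contact sets of the Alexandrov–Bakelman–Pucci method [13], and the symmetrization of Vapnik and Chervonenkis [14].

## 2. SIGNAL MODEL AND NOTATIONS

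**Notations** We use $\hat x(\omega)=\int_{\mathbb R^d}x(t)e^{-2\pi i\omega^Tt}dt$ and $u^*(z)=\overline{u(\bar z)}$. For real symmetric matrices, $S\le S'$ (resp. $S<S'$) means that $S'-S$ is positive semidefinite (resp. definite). Lebesgue measure is denoted by vol. The letters $c,C$ stand for positive constants which may change from line to line.

**The Signal Space** Let $A=P+iQ$ with real symmetric $d\times d$ matrices $P,Q$. *We always assume $P>0$ and $\det Q\ne0$.* The generator is $g(t)=e^{-\pi t^TAt}$, and the signal space is
$$\mathcal G_A=\Big\{x(t)=g(t)\sum_{k\in\mathbb Z^d}a_ke^{2\pi ik^Tt}:\ \mathbf a\in\ell^2\Big\}.$$
Its rate of innovation is $1$. Other modulation lattices reduce to this one by a linear change of variables.

Write $B=A^{-1}=X+iY$. Then $X=\bar BPB>0$, and $Y=-\bar BQB$ is invertible. We equip $\mathbb R^d$ with the inner product $\langle k,y\rangle=\pi k^TXy$ and its norm $\|\cdot\|$. Gradients and subdifferentials refer to this inner product. Put $e_k(z)=e^{2\pi k^TBz}$. Then
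$$\hat x(\omega)=(\det A)^{-1/2}e^{-\pi\omega^TB\omega}f(\omega),\qquad f=\sum_kf_ke_k,\quad f_k=a_ke^{-\pi k^TBk}. \tag{1}$$
So measuring $|\hat x|$ is the same as measuring $|f|$.

Let $\mathcal E$ be the space of entire functions on $\mathbb C^d$ with periods $iA\mathbb Z^d$. Each $u\in\mathcal E$ has a Laurent expansion $u=\sum u_ke_k$. By (1), $\mathcal G_A$ corresponds to
$$\mathcal E_2=\{f\in\mathcal E:\ (f_ke^{\|k\|^2})_k\in\ell^2\}.$$
Let $r(z)=X^{-1}\operatorname{Re}(Bz)$. This map vanishes on $iA\mathbb Z^d$ and is the identity on $\mathbb R^d$. We have
$$|e_k(z)|=e^{2\langle k,r(z)\rangle},\qquad |u_k|e^{2\langle k,y\rangle}\le\max_{r(z)=y}|u(z)|, \tag{2}$$
where the second relation is Cauchy's estimate. Finally, put $H_S(z,w)=z^TS\bar w$. Since $BX^{-1}\bar B=P^{-1}$,
$$\|r(z)\|^2=\tfrac\pi2H_{P^{-1}}(z,z)+\operatorname{Re}q(z),\qquad q(z):=\tfrac\pi2z^TBX^{-1}Bz. \tag{3}$$

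## 3. AMBIGUITIES OF THE WHOLE PATTERN

**Theta Functions** Because $\det Q\neq0$, the group
$$L=iA\mathbb Z^d+i\bar A\mathbb Z^d$$
is a lattice of rank $2d$ in $\mathbb C^d$. It is invariant under conjugation. Let $H$ be a Hermitian form with $\operatorname{Im}H(L,L)\subset\mathbb Z$. A *semicharacter* is a unimodular function $\chi$ on $L$ with $\chi(\lambda+\lambda')=\chi(\lambda)\chi(\lambda')(-1)^{\operatorname{Im}H(\lambda,\lambda')}$. A *theta function of type* $(H,\chi)$ is an entire function $\vartheta$ with
$$\vartheta(z+\lambda)=J(\lambda,z)\vartheta(z),\qquad J(\lambda,z)=\chi(\lambda)e^{\pi H(z,\lambda)+\pi H(\lambda,\lambda)/2},\quad\lambda\in L.$$
In particular, $|\vartheta(z)|e^{-\pi H(z,z)/2}$ is $L$-periodic. We need two classical facts [15, Chs. 2, 3].

- **(T1)** A nonzero $L$-periodic meromorphic function is a quotient of two theta functions of the same type whose divisors have no common component. The divisor of a nonzero theta function determines its type.
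- **(T2)** Nonzero theta functions of type $(H,\chi)$ exist if and only if $H\ge0$ and $\chi=1$ on $L\cap\ker H$. The dimension of their space is then the *reduced Pfaffian* $\operatorname{Pf}(H)$. This is the product of the nonzero $d_i$ in the normal form $\bigoplus_i\left(\begin{smallmatrix}0&d_i\\-d_i&0\end{smallmatrix}\right)$, $d_i\ge0$, of $\operatorname{Im}H$ on $L$.

We call a real symmetric matrix $S\ge0$ a *resonance* of $A$ if $\operatorname{Im}H_S(L,L)\subset\mathbb Z$ and $\operatorname{Pf}(H_S)\ge2$. Evaluation on the generators of $L$ shows that the first requirement means
$$\tfrac12(N\pm N^T)\in\mathbb Z^{d\times d},\qquad N:=2PSQ. \tag{4}$$
Hence every bounded set contains only finitely many resonances.

**Lemma 1:** *Let $f,\tilde f\in\mathcal E$ be linearly independent with $|f|=|\tilde f|$ on $\mathbb R^d$. Then $f=\gamma\vartheta_1$ and $\tilde f=\gamma\vartheta_2$, where $\gamma$ is entire and $\vartheta_1,\vartheta_2$ have a common type $(H_S,\chi)$ with a resonance $S$.*

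*Proof:* The quotient $F=f/\tilde f$ has the periods $iA\mathbb Z^d$, so $F^*$ has the periods $i\bar A\mathbb Z^d$. Since $FF^*=1$, the function $F$ is $L$-periodic. Write $F=\vartheta_1/\vartheta_2$ as in (T1), with form $H_S$ for a Hermitian matrix $S$. Then $\gamma=f/\vartheta_1=\tilde f/\vartheta_2$ is entire. The theta function $\vartheta_1^*$ has the form $H_{\bar S}$ and the same divisor as $\vartheta_2$. Thus $S$ is real. By (T2) it is a resonance. ■

**Theorem 2:** *Every $x\in\mathcal G_A$ is determined up to a constant phase by $|\hat x|$ on $\mathbb R^d$ if and only if $A$ has no resonance $S<P^{-1}$.*

*Proof:* An ambiguous pair is linearly independent. Lemma 1 yields a resonance $S$, and Lemma 5(b) in the Appendix gives $S<P^{-1}$.

Conversely, let $S<P^{-1}$ be a resonance. Conjugation and $\operatorname{Im}H_S$ descend to the free abelian group $L'=L/(L\cap\ker H_S)$. Take any semicharacter $\chi_0$ of $L'$. Then $\lambda\mapsto\chi_0(\lambda)\chi_0(\bar\lambda)$ is a character which equals $1$ whenever $\lambda+\bar\lambda=0$. Since characters extend from subgroups, it equals $\chi_1(\lambda+\bar\lambda)$ for some character $\chi_1$ of $L'$.

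The semicharacter $\chi=\chi_0/\chi_1$ satisfies $\chi(\bar\lambda)=\overline{\chi(\lambda)}$. So the space of theta functions of type $(H_S,\chi)$ is invariant under $*$. By (T2) it contains two linearly independent functions $\vartheta_1,\vartheta_2$ which are real on $\mathbb R^d$.

For $b\in\mathbb C^d$ put $\gamma_0(z)=e^{q(z)+b^Tz}$ and
$$\gamma(z)=\sum_{\lambda\in iA\mathbb Z^d}J(\lambda,z)\gamma_0(z+\lambda).$$
By (3) and $S<P^{-1}$ we have $|\gamma_0(z)|e^{\pi H_S(z,z)/2}\le Ce^{\|r(z)\|^2-c|z|^2}$. Hence the series converges locally uniformly. As a function of $b$, the value $\gamma(0)$ is a Fourier series with nonzero coefficients. So we can choose $b$ with $\gamma\ne0$.

The functions $\gamma\vartheta_j=\sum_\lambda(\gamma_0\vartheta_j)(\cdot+\lambda)$ belong to $\mathcal E$. Since $|z+\lambda|\ge c\|r(z)\|$, they are bounded by $Ce^{(1-c)\|r(z)\|^2}$. Then (2) with $y=k$ shows that they belong to $\mathcal E_2$. Now $\gamma(\vartheta_1\pm i\vartheta_2)$ is an ambiguous pair. ■

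For sampling we also exclude the boundary case.

**Condition N:** The matrix $A$ has no resonance $S\le P^{-1}$.

**Example 1:** Let $A=(a+ib)I$ with $a>0$ and $b\ne0$. This includes every $A$ for $d=1$. For a resonance, $N_0=2a|b|S$ is a positive semidefinite integer matrix, and $\operatorname{Pf}(H_S)$ is the product of its nonzero elementary divisors. If $|b|<1$ and $S\le P^{-1}$, then $N_0<2I$. This forces $N_0$ to be diagonal with entries $0$ and $1$, which gives $\operatorname{Pf}(H_S)=1$. So Condition N holds for $0<|b|<1$. For $|b|>1$, the choice $N_0=\operatorname{diag}(2,0,\dots,0)$ gives an ambiguity.

**Example 2:** Let $d\ge2$. For a resonance, $N$ in (4) is a nonzero integer matrix and $NQ^{-1}P=2PSP$ is symmetric. For fixed $N\neq0$ and $Q$, the product $NQ^{-1}P$ is symmetric for all $P$ only if $NQ^{-1}$ is scalar, and this fails for some $Q$. So each $N$ confines $(P,Q)$ to a proper algebraic set. Hence almost every $A$ has no resonance at all, however strong its chirp is.

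## 4. SIGNAL RECOVERY FROM SAMPLES

Let $\xi_j$, $j\in\mathbb Z^d$, be independent random vectors with a common bounded, compactly supported density. The support may be arbitrarily small. We sample at
$$\omega_j=\beta(j+\xi_j),\qquad j\in\mathbb Z^d,$$
so the sampling rate is $R=\beta^{-d}$.

**Theorem 3:** *Let $A$ satisfy Condition N and let $R>2^{d+1}$. Then the following holds with probability one. Any $x,\tilde x\in\mathcal G_A$ whose Fourier transforms have equal modulus at all $\omega_j$ differ only by a constant phase factor.*

*Remark:* The exceptional null event does not depend on the signals.

*Proof:* We show that almost surely no linearly independent $f,\tilde f\in\mathcal E_2$ have equal sampled moduli. This covers dependent pairs too. Indeed, if some $f\ne0$ vanished at all $\omega_j$, then $u\pm f$ would be such an independent pair for any $u\in\mathcal E_2\setminus\mathbb Cf$.

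By Condition N and the discreteness of the resonances, we can fix $0<\theta_0<\theta<\frac12$ and $\epsilon>0$ such that
$$\text{no resonance satisfies }S\le P^{-1}/(2\theta_0),\qquad 2\theta^{-d}<(1-2\epsilon)R. \tag{5}$$

The proof has four steps. The first three are deterministic. They find large regions on which
$$h=ff^*-\tilde f\tilde f^*$$
is rarely small, but is described accurately by fewer parameters than there are samples. The last step shows that such a function cannot vanish at all the samples.

**Maximal Terms** Fix linearly independent $f,\tilde f\in\mathcal E_2$ and put
$$p_{kl}=f_k\tilde f_l-f_l\tilde f_k,\qquad Z_{kl}=f_k\overline{f_l}-\tilde f_k\overline{\tilde f_l}.$$
Both arrays are nonzero and bounded by $Ce^{-\|k\|^2-\|l\|^2}$, and $h=\sum Z_{kl}e_ke_l^*$. Define the convex function
$$W(\omega,\omega')=\max_{k,l}\big[\log|p_{kl}|+2\langle k,\omega\rangle+2\langle l,\omega'\rangle\big],$$
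and define $M(\omega,\omega')$ in the same way from $Z$. Both lie between an affine function and $\|\omega\|^2+\|\omega'\|^2+C$. We abbreviate $W(\omega)=W(\omega,\omega)$, and likewise for $M$ and for the limits below.

Let $(k,l)$ attain the maximum $W(\omega)$. The *adapted basis at $\omega$* of $\operatorname{span}\{f,\tilde f\}$ consists of the functions $u,v$ with coefficients
$$u_j=p_{jl}/p_{kl},\qquad v_j=p_{kj}/p_{kl}.$$
Then $u_k=v_l=1$ and $u_l=v_k=0$. So $f=f_ku+f_lv$, and similarly for $\tilde f$. Consequently
$$\begin{aligned}p_{ij}&=p_{kl}(u_iv_j-u_jv_i),\\ Z_{ij}&=Z_{kk}u_i\bar u_j+Z_{kl}u_i\bar v_j+Z_{lk}v_i\bar u_j+Z_{ll}v_i\bar v_j.\end{aligned} \tag{6}$$

We call $y$ a *$\theta$-contact point* of a convex function $\Phi$ on $\mathbb R^d$ if, for some $s$,
$$\Phi(y+t)\le\Phi(y)+\langle s,t\rangle+\|t\|^2/\theta\qquad\text{for all }t\in\mathbb R^d. \tag{7}$$
In this case $\Phi$ is differentiable at $y$ with gradient $s$.

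**1. No Cancellation at Contact Points** We claim that there is $c>0$ such that every $\theta_0$-contact point $\omega$ of $W$ satisfies
$$\max_{t\in\mathbb R^d,\ \|t\|\le1}|h(\omega+t)|\ge c\,e^{M(\omega)}. \tag{8}$$

Let $(k,l)$ attain $W(\omega)$. Then $s=2(k+l)$, and (7) with $t=\theta_0(i+j-k-l)$ gives
$$|p_{ij}|e^{2\langle i+j,\omega\rangle}\le e^{W(\omega)}e^{-\theta_0\|i+j-k-l\|^2}. \tag{9}$$
Define $\varphi,\psi\in\mathcal E$ by
$$u(\omega+z)=e_k(\omega+z)\varphi(z),\qquad v(\omega+z)=e_l(\omega+z)\psi(z),$$
and put $m=l-k\ne0$. Then $\varphi_0=\psi_0=1$ and $\varphi_m=0$. By (9), $|\varphi_j|,|\psi_j|\le e^{-\theta_0\|j\|^2}$. For real $t$, (6) gives
$$h(\omega+t)=e^{2\langle k+l,t\rangle}\Big[G_{11}e^{-2\langle m,t\rangle}|\varphi|^2+G_{22}e^{2\langle m,t\rangle}|\psi|^2+2\operatorname{Re}\big(G_{12}e^{-2\pi im^TYt}\varphi\bar\psi\big)\Big]. \tag{10}$$
Here $\varphi,\psi$ are evaluated at $t$, and $G$ is the Hermitian matrix $\big(Z_{ab}e_a(\omega)\overline{e_b(\omega)}\big)_{a,b\in\{k,l\}}$. By (6) and (9), its largest entry has modulus at least $e^{M(\omega)}/4$.

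Suppose that (8) fails for every $c$, and take a corresponding sequence of contact points. Divide each $G$ by the modulus of its largest entry. Along a subsequence these matrices converge to some $G\ne0$, and $\varphi,\psi$ converge locally uniformly. We may also assume that $\langle k+l,t\rangle\ge0$ on a fixed nonempty open cone. The normalized bracket in (10) then tends to zero uniformly on the part of this cone with $\|t\|\le1$. After a further extraction, one of two cases occurs.

*Case $\|m\|\to\infty$ and $m/\|m\|\to e$.* Replace $t$ by $t/\|m\|$. In the limit the bracket becomes
$$G_{11}|\varphi(0)|^2e^{-2\langle e,t\rangle}+G_{22}|\psi(0)|^2e^{2\langle e,t\rangle}+2\operatorname{Re}\big(G_{12}\varphi(0)\overline{\psi(0)}e^{-2\pi ie^TYt}\big).$$
The four exponentials are distinct because $Ye\ne0$. This is a contradiction if $\varphi(0)\psi(0)\ne0$.

To cover the general case, we move the base point. Fix an entry $G_{ab}\neq0$ of the limit. Its term in (10) carries an exponential of modulus $e^{2\langle\nu,t\rangle}$ with $\nu\in\{2k,k+l,2l\}$. Along a subsequence, $\langle\nu,t\rangle\ge0$ on a fixed open cone. The limits $\varphi,\psi$ are nonzero entire functions, so this cone contains a point $t_0$ with $\|t_0\|<1$ and $\varphi(t_0)\psi(t_0)\ne0$.

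Write (10) at $t_0+t$ and absorb the exponentials at $t_0$ into $G$. The largest entry of the new matrix is still at least $c\,e^{M(\omega)}$. Normalize it and repeat the argument, with $\varphi(t_0),\psi(t_0)$ in place of $\varphi(0),\psi(0)$. This gives the contradiction.

*Case $m$ constant.* Put $\psi'=e_m\psi$. The limits $\varphi,\psi'$ are linearly independent, since $\varphi_0=\psi'_m=1$ and $\varphi_m=0$. By (10) and analyticity, a nonzero Hermitian form in $(\varphi,\psi')$ vanishes on $\mathbb R^d$. By independence this form is indefinite. So the span of $\varphi,\psi'$ has a basis with equal moduli on $\mathbb R^d$. By Lemma 1 this basis is $\gamma\vartheta_1,\gamma\vartheta_2$, with a resonance $S$.

For a suitable partial derivative $\partial$, the Wronskian
$$w=\varphi\,\partial\psi'-\psi'\,\partial\varphi=\text{const}\cdot\gamma^2(\vartheta_1\partial\vartheta_2-\vartheta_2\partial\vartheta_1)$$
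is nonzero. Its last factor is a theta function with form $H_{2S}$. By (6) and (9), also in the limit,
$$|\varphi_i\psi'_j-\varphi_j\psi'_i|\le\min\big\{e^{-\theta_0\|i+j-m\|^2},\ Ce^{-\theta_0(\|i\|^2+\|j\|^2)/2}\big\}.$$
The coefficient $w_\nu$ is the sum of these minors over $i+j=\nu$, with weights $O(\|j\|)$. A weighted geometric mean of the two bounds gives $|w_\nu|\le Ce^{-\theta'\|\nu\|^2}$ for every $0<\theta'<\theta_0$. Lemma 5(a) yields $2S\le P^{-1}/\theta_0$, contrary to (5). This proves (8).

**2. A Lower Bound at Large Scales** By convexity, there is a sequence of integers $n\to\infty$ along which $n^{-2}W(ny,ny')$ and $n^{-2}M(ny,ny')$ converge locally uniformly. Call the convex limits $W_\infty$ and $M_\infty$. In Steps 2 and 3, $n$ runs through this sequence.

Let $E$ be the closed set of $\theta$-contact points of $W_\infty(y)$. Take $y,y'\in E$ with gradients $s,s'$. Comparing (7) at $t=-\theta(s-s')/2$ with the tangent plane at $y'$ gives
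$$W_\infty(y)-W_\infty(y')-\langle s',y-y'\rangle\ge\theta\|s-s'\|^2/4.$$
Adding the symmetric inequality shows that $\nabla W_\infty$ is $(2/\theta)$-Lipschitz on $E$. Hence
$$\operatorname{vol}\big(\tfrac12\nabla W_\infty(K)\big)\le\theta^{-d}\operatorname{vol}K\qquad\text{for compact }K\subset E. \tag{11}$$

We have $W_\infty(y)\le2\|y\|^2$ and $1/\theta>2$. So for each $y'$ the function $W_\infty(y)-\|y-y'\|^2/\theta$ attains its maximum. A maximizer $y$ lies in $E$ and satisfies $y'=y-\frac\theta2\nabla W_\infty(y)$. Thus a Lipschitz map sends $E$ onto $\mathbb R^d$, and so $\operatorname{vol}E>0$.

We claim that for every compact $K\subset E$ and every $\delta>0$,
$$\operatorname{vol}\{y\in K:\ |h(ny)|\le e^{n^2(M_\infty(y)-\delta)}\}\longrightarrow0. \tag{12}$$

Let $y\in K$ have gradient $s$. The function $W_\infty(y+t)-\langle s,t\rangle-\|t\|^2/\theta_0$ has its only maximum at $t=0$. The corresponding functions formed with $n^{-2}W(n\,\cdot)$ tend to $-\infty$ as $\|t\|\to\infty$, uniformly in $n$. So their maximizers tend to $0$. Hence $W$ has $\theta_0$-contact points $ny+o(n)$. By (8) there are real points $y_n\to y$ with
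$$|h(ny_n)|\ge e^{n^2(M_\infty(y)-o(1))}.$$
On the other hand, (2), Lemma 6(a) and the local Lipschitz continuity of $M_\infty$ give
$$|h(n(y_n+z))|\le e^{n^2(M_\infty(y)+C|z|+o(1))},\qquad z\in\mathbb C^d,\ |z|\le1,$$
with $C$ depending only on $K$ and $M_\infty$.

We now use Cartan's estimate [16, Lecture 11]: if $F$ is holomorphic on $|\zeta|\le2e\sigma$ with $|F(0)|=1$ and $|F|\le e^D$, then $|F|\ge e^{-C_\eta D}$ on $|\zeta|\le\sigma$ outside discs of total radius $\eta\sigma$. Apply it on every real line through $y_n$ and integrate in polar coordinates. For small fixed $\sigma$ and large $n$, we obtain
$$|h(ny')|\ge e^{n^2(M_\infty(y')-C'_\eta\sigma)}$$
on the ball of radius $\sigma$ about $y_n$, outside a set of measure $C\eta\sigma^d$.

Choose $\sigma$ with $C'_\eta\sigma<\delta$, and cover $K$ by $O(\sigma^{-d})$ balls of radius $\sigma/2$ centered in $K$. The upper limit in (12) is then at most $C\eta$. Since $\eta>0$ is arbitrary, (12) follows.

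**3. Approximation with Few Parameters** A *figure* is a nonempty finite union of bounded open boxes with rational corners. For figures $J_1,J_2$, let $\mathcal H_n(J_1,J_2)$ be the set of functions
$$\sum_{a,b=1}^2G_{ab}\,u^{(a)}\overline{u^{(b)}},\qquad G=G^*,\quad u^{(a)}\in\operatorname{span}\{e_k:k\in nJ_a\cap\mathbb Z^d\},$$
on $\mathbb R^d$. We claim that there are a compact $K\subset E$, figures $J_1,J_2$ with
$$2(\operatorname{vol}J_1+\operatorname{vol}J_2)<(1-2\epsilon)R\operatorname{vol}K, \tag{13}$$
a number $\delta>0$, and functions $h_n\in\mathcal H_n(J_1,J_2)$ such that, along a subsequence,
$$|h(ny)-h_n(ny)|\le e^{n^2(M_\infty(y)-\delta)}\qquad\text{on a fixed neighborhood of }K. \tag{14}$$
Let $E_0$ be the Borel set of those $y\in E$ for which $W_\infty(\cdot,\cdot)$ is differentiable at $(y,y)$.

*Case $\operatorname{vol}E_0>0$.* Take a compact $K\subset E_0$ of positive measure. By symmetry, the gradient at $(y,y)$ is $\frac12(\nabla W_\infty(y),\nabla W_\infty(y))$. By (11), the compact set $\frac14\nabla W_\infty(K)$ has measure at most $\frac12\theta^{-d}\operatorname{vol}K$. By (5) it lies in a figure $J_1=J_2$ which satisfies (13).

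Form $h_n$ by truncating $f$ and $\tilde f$ to the indices in $nJ_1$. This also truncates the adapted basis $u,v$ at each $\omega=ny$. Apply Lemma 6(b) to the array $p$ and the set $J_1\times J_1$. For $y$ near $K$ it gives
$$\sum_{j\notin nJ_1}|u_j|e^{2\langle j-k,\omega\rangle}=e^{-W(\omega)}\sum_{j\notin nJ_1}|p_{jl}|e^{2\langle j+l,\omega\rangle}\le e^{-cn^2}.$$
By Lemma 6(a) the full sum is $e^{o(n^2)}$. The same estimates hold for $v$. Now (6) and the definition of $M$ give (14).

*Case $\operatorname{vol}E_0=0$.* Choose a density point $y_0$ of $E$ in $E\setminus E_0$. Let $(k,l)$ attain $W(ny_0)$, and let $u,v$ be the adapted basis there. These depend on $n$. We have $k,l=O(n)$ and $|p_{kl}|\ge e^{-Cn^2}$. Along a subsequence,
$$k/n\to\kappa,\qquad l/n\to\lambda,\qquad n^{-2}\log|p_{kl}|\to c_0.$$
We may also assume that the functions $\Phi_n$ of Lemma 6 for $u$ and $v$ converge to convex functions $U$ and $V$. The definition of $u$ gives
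$$2\langle\kappa,y\rangle\le U(y)\le W_\infty(y)-c_0-2\langle\lambda,y\rangle,$$
with equality throughout at $y_0$. So $U$ is differentiable at $y_0$ with gradient $2\kappa$. Likewise $\nabla V(y_0)=2\lambda$. By (6),
$$W_\infty(y,y')\le c_0+\max\{U(y)+V(y'),\,V(y)+U(y')\}, \tag{15}$$
with equality at $(y_0,y_0)$. If $\kappa=\lambda$, the right side is differentiable there, and so is the convex left side. Since $y_0\notin E_0$, we conclude that $\kappa\ne\lambda$.

For $\omega=ny$, let $i$ and $j$ be the indices of the largest terms in the series $u(\omega)$ and $v(\omega)$. Let $m_u,m_v$ be the moduli of these terms. Apply Lemma 6(b) at $y_0$ with disjoint balls about $\kappa$ and $\lambda$. It shows that, uniformly on a ball $\Omega_0$ about $y_0$, the matrix
$$D=\begin{pmatrix}u_ie_i(\omega)/m_u&v_ie_i(\omega)/m_v\\u_je_j(\omega)/m_u&v_je_j(\omega)/m_v\end{pmatrix}$$
differs by $o(1)$ from a diagonal unitary matrix.

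This has two consequences. First, $p_{ij}e_{i+j}(\omega)=p_{kl}m_um_v\det D$ by (6). Together with (15) this gives
$$W_\infty=c_0+U+V\qquad\text{on }\Omega_0.$$
Second, again by (6),
$$\big(Z_{ab}e_a(\omega)\overline{e_b(\omega)}\big)_{a,b\in\{i,j\}}=DZ'D^*,\qquad Z'=\begin{pmatrix}Z_{kk}m_u^2&Z_{kl}m_um_v\\Z_{lk}m_um_v&Z_{ll}m_v^2\end{pmatrix}.$$
So the entries of $Z'$ are $O(e^{M(\omega)})$.

Take a compact $K\subset E\cap\Omega_0$ of positive measure. The Monge–Ampère measure of convex functions is superadditive [17, Ch. 2], that is,
$$\operatorname{vol}\partial U(K)+\operatorname{vol}\partial V(K)\le\operatorname{vol}\partial(U+V)(K).$$
By (11) and (5), there are figures $J_1\supset\frac12\partial U(K)$ and $J_2\supset\frac12\partial V(K)$ which satisfy (13). Write $h$ as a Hermitian form in $u,v$ by (6). Form $h_n$ by truncating $u$ to $nJ_1$ and $v$ to $nJ_2$. Lemma 6 and the bound on $Z'$ give (14).

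**4. The Random Samples** Let $\nu_j$ be the law of $\omega_j$. The measure $\sum_j\nu_j$ has a density bounded by some $C_0$. Let $\mu$ be the constant of Lemma 7 for our $\epsilon$.

A *configuration* consists of a polynomial $\Psi$ with rational coefficients and of figures $\Omega,J_1,J_2$ with
$$2(\operatorname{vol}J_1+\operatorname{vol}J_2)<(1-2\epsilon)R\operatorname{vol}\Omega.$$
There are countably many configurations. For each of them, the number of laws $\nu_j$ supported in $n\Omega$ is $T_n=(R\operatorname{vol}\Omega+o(1))n^d$. For large $n$, the elements $h'\in\mathcal H_n(J_1,J_2)$ are cubic polynomials in at most $(1-\epsilon)T_n$ real parameters. Apply Lemma 7 to these $T_n$ samples and to the sets
$$\Sigma(h')=\{\omega\in n\Omega:\ h'(\omega)^2\le e^{2n^2\Psi(\omega/n)}\}.$$
By the Borel–Cantelli lemma, the following statement holds almost surely.

(∗) *For every configuration and all large $n$, if $h'\in\mathcal H_n(J_1,J_2)$ has rational parameters and $\Sigma(h')$ contains all samples in $n\Omega$, then $C_0\operatorname{vol}\Sigma(h')\ge\mu T_n$.*

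This event does not refer to any signal. Assume that it occurs, and that the function $h$ of some independent pair vanishes at all $\omega_j$. Take $K,J_1,J_2,\delta,h_n$ from Step 3. Choose a figure $\Omega\supset K$ such that (14) holds on its closure and
$$C_0\operatorname{vol}(\Omega\setminus K)<\tfrac12\mu R\operatorname{vol}K.$$
Choose $\Psi$ with $M_\infty-\delta<\Psi<M_\infty-\delta/2$ on this closure.

After a small perturbation, $h_n$ has rational parameters and $|h-h_n|\le e^{n^2\Psi(\cdot/n)}$ on $n\Omega$. So $\Sigma(h_n)$ contains all samples in $n\Omega$. On $\Sigma(h_n)$ we have $|h|\le2e^{n^2\Psi(\cdot/n)}$. Hence (12), with $\delta/3$ in place of $\delta$, gives
$$C_0\operatorname{vol}\Sigma(h_n)\le\big(C_0\operatorname{vol}(\Omega\setminus K)+o(1)\big)n^d<\mu T_n$$
for infinitely many $n$. This contradicts (∗). ■

Examples 1 and 2 now give the following.

**Corollary 4:** *Jittered intensity samples at a rate $R>2^{d+1}$ almost surely determine all signals in $\mathcal G_A$ up to a constant phase*

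1. *for $A=(a+ib)I$ with $a>0$ and $0<|b|<1$, in every dimension;*
2. *for Lebesgue almost every $A$, if $d\ge2$.*

**Example 3:** In the units of [1], take the modulation step $\tau$ and $g(t)=e^{-(a+ib)t^2}$ with $a>0$. Then $Q=4\pi b/\tau^2$. So for $0<|b|<\tau^2/(4\pi)$ and any beam width, every rate above $4/\tau$ suffices on a jittered grid.

## 5. DISCUSSION

The jitter cannot simply be omitted. Let $d=1$ and let $\beta Y$ be rational. Choose an integer $m\neq0$ with $2m\beta Y\in\mathbb Z$. Then $e_m$ is real on $\beta\mathbb Z$, so $1+ie_m$ and $1-ie_m$ have equal moduli there. Thus regular grids fail for a dense set of rates, including arbitrarily large ones.

The chirp cannot be omitted either, since for $Q=0$ conjugating the coefficients preserves $|\hat x|$. By Theorem 2, the only generators with $\det Q\ne0$ for which the existence of a sufficient rate stays undecided are those with a resonance $S\le P^{-1}$ but none with $S<P^{-1}$.

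We do not prove that the constant $2^{d+1}$ is optimal. For $d=1$, the splitting argument of [3] shows that rates $R<2$ fail. Indeed, put
$$u(z)=\prod_{j\ge0\text{ even}}\big(1-e_1(z-\omega_j)\big)\prod_{j<0\text{ even}}\big(1-e_{-1}(z-\omega_j)\big),$$
and define $v$ in the same way with odd $j$. The logarithm of each modulus is at most $\frac R2\|r(z)\|^2+O(1+\|r(z)\|)$. So $u,v\in\mathcal E_2$ by (2), and $u\pm v$ have equal sampled moduli. Rates between two and four remain open, as do reconstruction algorithms and the effect of noise.

## 6. APPENDIX – AUXILIARY LEMMAS

**Lemma 5:** *Let $0\ne u=\gamma\vartheta\in\mathcal E$, where $\gamma$ is entire and $\vartheta$ is a theta function with form $H_S$, $S$ real symmetric.*

*(a) If $|u_k|\le Ce^{-\theta\|k\|^2}$ for some $\theta>0$, then $S\le P^{-1}/\theta$.*

*(b) If $u\in\mathcal E_2$, then $S<P^{-1}$.*

*Proof:* In (b) take $\theta=1$. By (2),
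$$|u(z)|\le\rho(r(z))\,e^{\|r(z)\|^2/\theta},\qquad\rho(y)=\sum_k|u_k|e^{\theta\|k\|^2}e^{-\theta\|k-y/\theta\|^2}.$$
The function $\rho$ is bounded, and in case (b) it tends to zero at infinity.

The function $\log|\vartheta(z)|-\frac\pi2H_S(z,z)$ is $L$-periodic and locally integrable. So its means over unit balls are bounded. Put $\Delta=P^{-1}/\theta-S$ and $\gamma_1=\gamma e^{-q/\theta}$. The sub-mean value inequality for $\log|\gamma_1|$ and (3) give
$$|\gamma_1(z)|\le Ce^{\pi H_\Delta(z,z)/2}\sup_{|z'-z|\le1}\rho(r(z')).$$
If $H_\Delta(e,e)<0$ for some $e$, then $\gamma_1$ tends to zero on every complex line with direction $e$. Then $\gamma_1=0$, a contradiction. This proves (a).

In (b), suppose that $\Delta e=0$ with $e\ne0$. On each line with direction $e$, the form $H_\Delta(z,z)$ is constant, so $\gamma_1$ is bounded and hence constant. Since $r$ is unbounded on the line, this constant is zero. Again $\gamma_1=0$. ■

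**Lemma 6:** *Let $c^{(n)}$ be arrays on $\mathbb Z^d$ or $\mathbb Z^{2d}$ with $|c^{(n)}_k|\le e^{Cn^2-\|k\|^2}$. Suppose that*
$$\Phi_n(y)=n^{-2}\max_k\big[\log|c_k^{(n)}|+2n\langle k,y\rangle\big]$$
*converges locally uniformly to a finite function $\Phi$.*

*(a) Locally uniformly, $\sum_k|c^{(n)}_k|e^{2n\langle k,y\rangle}=e^{n^2(\Phi(y)+o(1))}$.*

*(b) Let $K$ be compact and let $J\supset\frac12\partial\Phi(K)$ be open. Then there are $\delta>0$ and a neighborhood of $K$ on which the sum over $k\notin nJ$ is at most $e^{n^2(\Phi(y)-\delta)}$ for large $n$.*

*Proof:* For bounded $y$ and large $C'$, the terms with $\|k\|>C'n$ contribute at most $e^{n^2(\Phi(y)-1)}$. There are only polynomially many other terms. This gives (a).

If (b) fails, then along a subsequence there are $y_n\to y\in K$ and indices $k_n$ with $k_n/n\to\kappa\notin J$ such that
$$n^{-2}\log|c^{(n)}_{k_n}|+2\langle k_n/n,y_n\rangle\to\Phi(y).$$
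Hence $\Phi(y')\ge\Phi(y)+2\langle\kappa,y'-y\rangle$ for all $y'$. So $2\kappa\in\partial\Phi(y)$, a contradiction. ■

**Lemma 7:** *For every $\epsilon\in(0,1)$ there is $\mu>0$ with the following property. Let $\omega_1,\dots,\omega_T$ be independent random points with laws $\nu_j$. For each $\omega$, let $F_\omega$ be a real polynomial of degree at most $6$ in $p\le(1-\epsilon)T$ variables, measurable in $\omega$. Then, with probability at least $1-2e^{-T}$, every set $\Sigma=\{\omega:F_\omega(a)\le0\}$, $a\in\mathbb Q^p$, which contains all $\omega_j$ satisfies $\sum_j\nu_j(\Sigma)\ge\mu T$.*

*Proof:* Let $N$ be a large integer and $\mu=1/N$. Extend each $\omega_j$ to a row of $N$ independent points with law $\nu_j$. Suppose that some $\Sigma$ violates the assertion. The expected number of new points in $\Sigma$ is at most $T$. So with conditional probability at least $\frac12$, it contains at most $3T$ of all $NT$ points.

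The failure probability is therefore at most twice the probability that some $\Sigma$ contains the first point of each row and at most $3T$ points in total. By symmetry, we may replace the first points by independently and uniformly chosen points, one from each row.

Now condition on all $NT$ points. By Warren's theorem [18], in the form given in [19], $m\ge p$ polynomials of degree at most $D$ in $p$ variables take at most $(8eDm/p)^p$ sign patterns in $\{-,0,+\}^m$. So the sets $\Sigma$ have at most $(48eNT/p)^p$ traces on our points.

A trace with $n_j$ points in row $j$ and $\sum n_j\le3T$ contains all chosen points with probability $\prod_j(n_j/N)\le(3/N)^T$. Since $(T/p)^p\le e^T$, the failure probability is at most $2(144e^2N^{-\epsilon})^T$. This is at most $2e^{-T}$ for large $N$. ■
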